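# Sharp Degree Thresholds for Continuous-time Distributed Heavy-ball and PI Algorithms over Random Regular Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the distributed heavy-ball algorithm with proportional-integral (PI) gradient tracking works on a typical directed network. The costs are smooth and strongly convex, the friction is fixed and large enough to stabilize a single agent, and the coupling is weak, as it automatically is on large regular graphs of fixed degree. We first give a test for any strongly connected graph. The algorithm converges exponentially if the cube of the balanced Laplacian has a positive definite quadratic form on the disagreement subspace. It diverges for some quadratic costs in two variables if this form takes a negative value. We then decide the test for random $d$-regular directed graphs. With probability tending to one, the algorithm converges for all costs with prescribed curvature bounds if $d\ge10$. If $2\le d\le9$, it diverges for some costs whose condition number is bounded independently of the network size. For the first-order PI algorithm the corresponding threshold is $5$.

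**Keywords:** Distributed convex optimization, heavy-ball algorithm, gradient tracking, random directed graph, strong convergence.

## 1 Introduction

In distributed optimization, the agents of a network minimize a sum of private costs by talking to their neighbors [1]. Integral feedback is a standard way to reach the exact minimizer with constant gains. The first-order algorithm of Wang and Elia [2] and the PI average estimator [3] use it without constraining the initial value of the integrator. Yang and Ni [4] combined this estimator with the heavy-ball method. To handle unbalanced directed graphs, they let each agent multiply its coupling terms by a running estimate of its entry in the left null vector of the Laplacian.

Direction is known to be dangerous for such algorithms. Gharesifard and Cortés [5] gave an eigenvalue condition necessary for the algorithm of [2] to converge for all convex costs, and a balanced graph violating it. They restored convergence by tuning a gain to the graph. Related losses of stability occur in high-order consensus [6]. The algorithms of [7, 8] can be run on all strongly connected balanced graphs, but their integrators must start with zero sum.

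The convergence theorem of [4] for directed graphs assumes $\lambda_2(\hat L)>1+\ell$, where $\hat L$ is the symmetric part of the balanced Laplacian and $\ell$ is the Lipschitz constant of the gradients. With $N$ agents and unit weights, $\operatorname{tr}\hat L\le N-1$, so $\lambda_2(\hat L)\le1$. That theorem therefore covers no unweighted graph.

These results leave a basic question open: *does the algorithm work on a typical directed graph, and how many neighbors does each agent need?* Eigenvalues cannot settle it. Spectral data are known to be insufficient for heterogeneous nodes in other network models [9], and here they point to the wrong degree. We know of no earlier degree threshold for these algorithms. For smooth strongly convex costs and a fixed gain satisfying Assumption 3 below, the contributions are the following.

1) We characterize the strongly connected graphs on which weak coupling works for every class of costs, apart from a semidefinite borderline case. The deciding object is the quadratic form of the cube of the balanced Laplacian for the heavy-ball algorithm, and of its square for the first-order algorithm.

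2) On large random $d$-regular directed graphs with $d\ge2$, the heavy-ball algorithm works with high probability for every fixed class of costs if and only if $d\ge10$. For the weakly coupled first-order algorithm, the condition is $d\ge5$. Below these thresholds, every regular graph of large enough girth fails.

3) Both algorithms work on unbalanced Erdős–Rényi directed graphs whose mean degree grows faster than $\log N$ and slower than $N$.

Section 2 sets up the problem. Section 3 treats a given graph, and Section 4 treats random graphs. Section 5 contains two examples, and Section 6 concludes.

## 2 Preliminaries and problem formulations

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. The all-ones vector is $\mathbf 1$, and $J=I-\mathbf 1\mathbf 1^{\rm T}/N$ is the projection onto $\mathbf 1^\perp$. An $N\times N$ matrix acts on stacked vectors in $(\mathbf R^n)^N$ through its Kronecker product with $I_n$.

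An edge $i\to j$ of weight $a_{ij}>0$ means that agent $i$ listens to agent $j$. The adjacency matrix is $A=[a_{ij}]$, and the Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. A strongly connected graph has a unique positive vector $\pi$ with $\pi^{\rm T}L=0$ and $\sum_i\pi_i=1$. Put $D=\operatorname{diag}(\pi)$. The *balanced Laplacian* $DL$ has zero row and column sums and is invertible on $\mathbf 1^\perp$.

A graph is *$d$-regular* if $A=P_1+\cdots+P_d$ for permutation matrices $P_1,\dots,P_d$. In the strongly connected case, $DL=(dI-A)/N$. The *random* $d$-regular graph has independent uniform $P_1,\dots,P_d$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. By contiguity [10], such statements also hold for the uniform simple $d$-regular directed graph.

Distances and cycles refer to the underlying undirected multigraph, in which loops and parallel edges count as cycles. A graph is *$\rho$-tangle-free* if every ball of radius $\rho$ contains at most one cycle.

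### 2.2 Problem formulation

The $N\ge2$ agents seek the solution $x^*$ of

$$\min_{x\in\mathbf R^n}\ \sum_{i=1}^N f_i(x).\tag{1}$$

Let $G(x)=\operatorname{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. The estimator in [4] supplies agent $i$ with $r_{ii}(t)=[e^{-Lt}]_{ii}$. For a coupling gain $\varepsilon>0$, put

$$M(t)=\varepsilon\operatorname{diag}(r_{11}(t),\dots,r_{NN}(t))L,\qquad M=\varepsilon DL .$$

On a strongly connected graph, $M(t)\to M$ exponentially. We study the first-order PI algorithm

$$\dot x=-G(x)-kM(t)x-M(t)z,\qquad \dot z=M(t)x\tag{2}$$

and the heavy-ball algorithm

$$\begin{aligned}\dot x&=v,&\dot v&=-kv-y-M(t)x,\\ \dot y&=-y+G(x)-M(t)z,&\dot z&=M(t)y.\end{aligned}\tag{3}$$

Algorithm (3) with $\varepsilon=1$ is algorithm (22) of [4]. Algorithm (2) is that of [2, 5] with the same coupling matrix. We refer to them as algorithm $(m)$, $m\in\{2,3\}$. All results below also hold when $M(t)\equiv M$.

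**Assumption 1 (Connectivity).** The graph is strongly connected.

**Assumption 2 (Cost class).** Each $f_i$ is $C^2$, and $sI\preceq\nabla^2f_i\preceq\ell I$ with $0<s\le\ell$.

**Assumption 3 (Gain).** The gain $k$ is positive. For $m=3$, also $\ell<k(k+1)$.

The last inequality cannot be dropped. For identical costs of curvature $\ell$, the consensus motion of (3) has the characteristic polynomial $\sigma^3+(k+1)\sigma^2+k\sigma+\ell$.

**Definition 1 (Success and failure).** Fix the graph, $k$ and $\varepsilon$. Algorithm $(m)$ *succeeds* for $(s,\ell)$ if all $x_i(t)\to x^*$ exponentially, for every $n$, all costs satisfying Assumption 2, and all initial values in (2) or (3). It *fails* for $(s,\ell)$ if there are quadratic costs on $\mathbf R^2$ satisfying Assumption 2 for which $x(t)$ is unbounded from almost every initial value.

## 3 Distributed convex optimization over a given directed graph

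### 3.1 Convergence analysis

The first lemma follows the two-time-scale method of low-gain integral control [11]. Its bound does not depend on the size of the graph.

**Lemma 1.** Let Assumptions 1–3 hold, let $\gamma>0$, and write $\mu=\|M\|$. There is $\mu_0>0$, depending only on $\gamma,k,s,\ell$, such that algorithm $(m)$ succeeds whenever $\mu\le\mu_0$ and

$$\xi^{\rm T}M^m\xi\ge\gamma\mu^m\|J\xi\|^2\quad\text{for all }\xi\in\mathbf R^N.\tag{4}$$

**Proof.** Take $\mu\le1$, and suppose first that $M(t)\equiv M$. The positive constants $c,C$ depend only on $k,s,\ell$.

*Step 1: coordinates.* Translate so that $x^*=0$, and let

$$F(x)=\sum_i\big[f_i(x_i)-f_i(0)-\nabla f_i(0)^{\rm T}x_i\big].$$

Since $G(0)\in\mathbf 1^\perp$, a constant shift of $z$ replaces $G$ by $\nabla F$. For $m=2$ put $\eta=-Mz$. For $m=3$ put $a=-kv-y-Mx$ and $\eta=Mz+M^2(v+kx)$. In both cases

$$\eta\in\mathbf 1^\perp,\qquad\dot\eta=-M^mx.\tag{5}$$

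The remaining equation for $m=2$ is $\dot x=\eta-\nabla F(x)-kMx$. For $m=3$ we have $\dot x=v$, $\dot v=a$ and

$$\dot a=\eta-\nabla F(x)-(k+1)a-kv-(M+M^2)v-(M+kM^2)x.$$

Define $p=(\nabla F)^{-1}(\eta)$, $e=x-p$ and $h=\nabla F(p+e)-\nabla F(p)$. Let $w=e$ for $m=2$, and $w=(e,v,a)$ for $m=3$. By (5), $\|\dot p\|\le\mu^m(\|p\|+\|e\|)/s$.

*Step 2: the fast system.* Freeze $p$ and omit the terms containing $M$. We construct a $C^1$ function $W(w,p)$ with

$$c\|w\|^2\le W\le C\|w\|^2,\qquad\|\nabla_{w,p}W\|\le C\|w\|,\qquad\dot W\le-c\|w\|^2.\tag{6}$$

For $m=2$ take $W=\|e\|^2/2$. For $m=3$ start from Barbashin's function [12],

$$W_0=(k+1)\Delta+h^{\rm T}v+\tfrac k2\|v\|^2+\tfrac12\|a+(k+1)v\|^2,$$

where $\Delta=F(p+e)-F(p)-\nabla F(p)^{\rm T}e$. We have $\Delta\ge s\|e\|^2/2$ and $\Delta\ge\|h\|^2/(2\ell)$. Together with $k(k+1)>\ell$, these give $W_0\ge c\|w\|^2$. The upper bounds on $W_0$ and its gradient follow from $\|\nabla^2F\|\le\ell$. Moreover,

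$$\dot W_0=v^{\rm T}\nabla^2F(x)v-k(k+1)\|v\|^2\le-c\|v\|^2.$$

The quadratic form

$$U=e^{\rm T}(a+(k+1)v)+\tfrac k2\|e\|^2-v^{\rm T}a-\tfrac{k+2}2\|v\|^2$$

satisfies

$$\dot U=-e^{\rm T}h-\|a\|^2+(2k+1)\|v\|^2+v^{\rm T}h\le-\tfrac s2\|e\|^2-\|a\|^2+C\|v\|^2.$$

Adding a small positive multiple of $U$ to $W_0$ gives (6). Restoring $\dot p$ and the omitted terms, we obtain

$$\dot W\le-c\|w\|^2+C\mu\|w\|(\|w\|+\|p\|).$$

*Step 3: the slow system.* Let $S=\eta^{\rm T}p-F(p)$. Then $\nabla_\eta S=p$ and $s\|p\|^2\le2S\le\ell\|p\|^2$. Since $\eta\in\mathbf 1^\perp$,

$$s\|p\|^2\le\eta^{\rm T}p=\eta^{\rm T}Jp\le\ell\|p\|\|Jp\|.$$

With $\gamma'=\gamma s^2/\ell^2$, (4) and (5) give $\dot S\le\mu^m(-\gamma'\|p\|^2+\|p\|\|w\|)$. Hence $Y=W+\mu^{1-m}S$ satisfies

$$\dot Y\le-(c-C\mu)\|w\|^2+C\mu\|w\|\|p\|-\gamma'\mu\|p\|^2.$$

This form is negative definite for $0<\mu\le\mu_0(\gamma,k,s,\ell)$.

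*Step 4: the estimator.* Return to $M(t)$, keeping the same coordinates, and let $\omega$ be the shifted state with $z$ replaced by $Jz$. As $M$ is invertible on $\mathbf 1^\perp$, the function $Y$ is comparable to $\|\omega\|^2$, and its gradient is $O(\|\omega\|)$. Constants may now depend on the instance.

Replacing $M$ by $M(t)$ changes $\dot\omega$ by $O(e^{-bt}(1+\|\omega\|))$ for some $b>0$. Thus $\dot Y\le-c_1Y+C_1e^{-2bt}$ for all large $t$, with $c_1>0$. Solutions exist for all time because the vector field is globally Lipschitz, so $\omega\to0$ exponentially. □

### 3.2 Divergence analysis

The next lemma turns a pointwise inequality into costs that destabilize the algorithm.

**Lemma 2.** Let Assumption 1 hold, and write $M=\delta K$ with $\delta>0$. Suppose that $\xi,\varphi\in\mathbf R^N$ satisfy

$$\xi_i(K^m\xi)_i+(K^m\varphi)_i\le-1\quad\text{for all }i,\tag{7}$$

and that $\|K\|_\infty,\|\xi\|_\infty,\|\varphi\|_\infty\le\Lambda$. Then there are $s\in(0,\ell]$ and $\delta_0>0$, depending only on $\Lambda,k,\ell$, such that algorithm $(m)$ fails for $(s,\ell)$ if $\delta\le\delta_0$.

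**Proof.** Let $T=\sqrt{2\Lambda^{m+2}}$, and define $\hat x_i=(\xi_i,\ T+\varphi_i/T)^{\rm T}\in\mathbf R^2$. Since $K\mathbf 1=0$,

$$\hat x_i^{\rm T}(K^m\hat x)_i=\xi_i(K^m\xi)_i+(1+\varphi_i/T^2)(K^m\varphi)_i\le-\tfrac12.$$

Choose $B$, depending only on $\Lambda$, that bounds all $\|\hat x_i\|$ and $\|(K^m\hat x)_i\|+1$. Put $\kappa=(4B^2+1)/\ell$ and $\sigma=\kappa\delta^m$, and let

$$Z=\begin{cases}\sigma I+kM+M^2/\sigma,&m=2,\\ \big((\sigma^2+k\sigma)I+M\big)\big((\sigma^2+\sigma)I+M^2\big)/\sigma,&m=3.\end{cases}$$

Then $\|\kappa Z-K^m\|_\infty=O(\delta)$, with a constant depending only on $\Lambda,k,\ell$. For small $\delta$, the vector $u=-\kappa Z\hat x$ therefore satisfies $\|u_i\|\le B$ and $u_i^{\rm T}\hat x_i\ge1/4$.

Define, by the BFGS secant formula,

$$H_i=\frac1\kappa\left[\frac{u_iu_i^{\rm T}}{u_i^{\rm T}\hat x_i}+I_2-\frac{\hat x_i\hat x_i^{\rm T}}{\|\hat x_i\|^2}\right].$$

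The bracket is positive semidefinite, has trace at most $4B^2+1$, and has determinant $u_i^{\rm T}\hat x_i/\|\hat x_i\|^2\ge1/(4B^2)$. Thus $sI\preceq H_i\preceq\ell I$ with $s=\ell/[4B^2(4B^2+1)^2]$. Also $H_i\hat x_i=-(Z\hat x)_i$.

Take $f_i(x)=x^{\rm T}H_ix/2$. When $M(t)\equiv M$, the system has the eigenvalue $\sigma>0$, with an eigenvector $\omega_0$ whose $x$-component is $\hat x$. For (2), its other component is $M\hat x/\sigma$. For (3), the others are

$$\hat v=\sigma\hat x,\qquad\hat y=-(\sigma^2+k\sigma)\hat x-M\hat x,\qquad\hat z=M\hat y/\sigma.$$

We now use a classical fact of asymptotic integration [13]: if $\mathcal A\omega_0=\sigma\omega_0$ and $\mathcal B(t)$ is continuous and decays exponentially, then $\dot\omega=(\mathcal A+\mathcal B(t))\omega$ has a solution with $e^{-\sigma t}\omega(t)\to\omega_0$. The actual algorithm therefore has a solution with unbounded $x(t)$. By linearity, the initial values giving bounded $x(t)$ form a proper subspace. □

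**Theorem 1.** Let Assumptions 1 and 3 hold.

1) If $\xi^{\rm T}(DL)^m\xi>0$ for all nonzero $\xi\perp\mathbf 1$, then for each $s\in(0,\ell]$, algorithm $(m)$ succeeds for $(s,\ell)$ at all sufficiently small $\varepsilon$.

2) If $\xi^{\rm T}(DL)^m\xi<0$ for some $\xi$, then there is $s\in(0,\ell]$ such that algorithm $(m)$ fails for $(s,\ell)$ at all sufficiently small $\varepsilon$.

**Proof.** In case 1), inequality (4) holds with $\gamma$ independent of $\varepsilon$, and Lemma 1 applies.

In case 2), let $K=DL$ and scale $\xi$ so that $\xi^{\rm T}K^m\xi=-N$. The vector with entries $-1-\xi_i(K^m\xi)_i$ has zero sum, so it equals $K^m\varphi$ for some $\varphi$. Lemma 2 applies with $\delta=\varepsilon$. □

**Remark 1.** When $H$ ranges over all positive definite matrices, the link between semistability of $KH$ and the sign of $K+K^{\rm T}$ is classical [14]. Here $H$ must be block diagonal, because the costs are local. Inequality (7) is modeled on the alternative theorem for diagonal stability [15]. The null vector $\mathbf 1$ lets $\varphi$ spread a negative total over all agents, which is why $2\times2$ blocks suffice.

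## 4 Distributed convex optimization over random directed graphs

Throughout this section,

$$d_2=5,\qquad d_3=10.$$

Let $\mathbb F_d$ be the free group on $g_1,\dots,g_d$, and let $A_\infty$ be left convolution by $g_1+\cdots+g_d$ on $\ell^2(\mathbb F_d)$. This is the adjacency operator of the tree with $d$ incoming and $d$ outgoing edges at each vertex. Define

$$Q(x)=\langle x,(I-A_\infty/d)^mx\rangle.$$

**Lemma 3** ([16, Theorem 3])**.** For independent uniform permutation matrices, the norm on $\mathbf 1^\perp$ of any fixed noncommutative polynomial in $P_1^{\pm1},\dots,P_d^{\pm1}$ converges in probability to the norm on $\ell^2(\mathbb F_d)$ of the same polynomial in $g_1^{\pm1},\dots,g_d^{\pm1}$.

We determine the sign of $Q$ by eliminating the branches of the tree. Such recursions also underlie norm formulas for free operators [17].

**Lemma 4.** If $d\ge d_m$, then $Q(x)\ge\gamma_0\|x\|^2$ for all $x$, with a constant $\gamma_0>0$. If $2\le d<d_m$, then $Q(\psi)<0$ for some finitely supported $\psi$.

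**Proof.** It suffices to consider real, finitely supported functions. Changing signs on one side of the bipartition of the tree, we may replace $I-A_\infty/d$ by $I+A_\infty/d$.

*Step 1: a local form.* Choose a root. Call a child *forward* if its edge points away from its parent, and *backward* otherwise. A forward vertex has $d$ forward and $d-1$ backward children. For a backward vertex these numbers are exchanged.

Let $\alpha_j(u)$ be $d^{-j}$ times the sum of $x$ over the descendants reached from $u$ by $j$ forward steps. Define $\beta_j(u)$ likewise with backward steps, so that $\alpha_0(u)=\beta_0(u)=x(u)$. Splitting each directed path at its vertex nearest to the root gives

$$Q(x)=\sum_u q(\alpha(u),\beta(u)),\qquad q(\alpha,\beta)=\sum_{i+j\le m}\binom m{i+j}\alpha_i\beta_j.\tag{8}$$

The *state* $\zeta(u)$ is $(\alpha_0,\dots,\alpha_{m-1})$ at a forward vertex and $(\beta_0,\dots,\beta_{m-1})$ at a backward vertex. The states of the forward children of $u$ sum to $d(\alpha_1,\dots,\alpha_m)(u)$. Those of its backward children sum to $d(\beta_1,\dots,\beta_m)(u)$.

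For a positive semidefinite quadratic form $V$ on $\mathbf R^m$, consider the inequality

$$q(\alpha,\beta)+dV(\alpha_1,\dots,\alpha_m)+\frac{d^2}{d-1}V(\beta_1,\dots,\beta_m)\ge V(\alpha_0,\dots,\alpha_{m-1})+\gamma_0\alpha_0^2,\tag{9}$$

required for all real arguments with $\beta_0=\alpha_0$. If it holds for some $d\ge2$, it holds for every larger $d$.

*Step 2: (9) implies $Q(x)\ge\gamma_0\|x\|^2$.* By (9), convexity of $V$ and symmetry of $q$, each non-root vertex satisfies

$$q(\alpha(u),\beta(u))\ge V(\zeta(u))-\sum_{u'\text{ child of }u}V(\zeta(u'))+\gamma_0x(u)^2.$$

Place the root at distance greater than $m$ from the support of $x$, and sum over $u$. Only finitely many terms are nonzero, and the terms in $V$ telescope.

*Step 3: $Q\ge0$ implies (9) with $\gamma_0=0$ for some $V$.* Let $V(\zeta)$ be the infimum of $Q(x)$ over finitely supported functions on the branch of a forward vertex that have state $\zeta$ at this vertex. Every state is attainable. As the square of a quotient of an inner-product seminorm, $V$ is a positive semidefinite quadratic form. Reversing all edges preserves $Q$, so backward branches give the same form.

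Given $\alpha$ and $\beta$, put the value $\alpha_0$ at a forward vertex. On the branches of its $d$ forward children, put near-minimizers with state $(\alpha_1,\dots,\alpha_m)$. On the other $d-1$ branches, put near-minimizers with state $\frac d{d-1}(\beta_1,\dots,\beta_m)$. The resulting function has state $(\alpha_0,\dots,\alpha_{m-1})$, and (8) yields (9).

*Step 4: (9) holds at $d=d_m$.* All decimals below are exact. For $m=2$ and $d=5$, take

$$V(\alpha_0,\alpha_1)=0.4\alpha_0^2+1.6(\alpha_1+0.4\alpha_0)^2.$$

The minimum of the left side of (9) over $\alpha_2,\beta_1,\beta_2$ is

$$0.94375\alpha_0^2+1.6\alpha_0\alpha_1+2\alpha_1^2-0.1(1.6\alpha_0+\alpha_1)^2.$$

This equals $V(\alpha_0,\alpha_1)+0.03175\alpha_0^2+0.3\alpha_1^2$.

For $m=3$ and $d=10$, take

$$V(\alpha_0,\alpha_1,\alpha_2)=\tfrac38\alpha_0^2+3\left(\alpha_1+\tfrac14\alpha_0\right)^2+25\left(\alpha_2+\tfrac14\alpha_1+\tfrac1{25}\alpha_0\right)^2.$$

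Completing squares, the minimum over $\alpha_3,\beta_1,\beta_2,\beta_3$ is

$$\begin{aligned}&0.9981\alpha_0^2+2.96\alpha_0\alpha_1+2.75\alpha_0\alpha_2+3.75\alpha_1^2+30\left(\alpha_2+\tfrac14\alpha_1\right)^2\\&\quad-0.0075(2.75\alpha_0+\alpha_1)^2-0.06(2.2725\alpha_0+2.75\alpha_1+\alpha_2)^2.\end{aligned}$$

Subtracting $V(\alpha_0,\alpha_1,\alpha_2)$ leaves the form with matrix

$$\begin{bmatrix}0.029025875&0.0844125&0.23865\\0.0844125&0.60125&1.085\\0.23865&1.085&4.94\end{bmatrix}.$$

Its leading principal minors exceed $0.029$, $0.010$ and $0.026$. In both cases, (9) thus holds with some $\gamma_0>0$.

*Step 5: (9) is impossible at $d=d_m-1$, even with $\gamma_0=0$.* Let the $\alpha_j$ and $\beta_j$ be vectors in $\mathbf R^2$. Applying (9) to both coordinates and adding gives $q(\alpha,\beta)\ge\operatorname{tr}(V\Gamma)$. Here products in $q$ are inner products, $V$ is identified with its matrix, and

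$$\Gamma=\operatorname{Gram}(\alpha_0,\dots,\alpha_{m-1})-d\operatorname{Gram}(\alpha_1,\dots,\alpha_m)-\frac{d^2}{d-1}\operatorname{Gram}(\beta_1,\dots,\beta_m).$$

It is enough to exhibit vectors with $q<0$ and $\Gamma\succeq0$. We take the following.

| $(m,d)$ | $\alpha_0$ | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | $\beta_1$ | $\beta_2$ | $\beta_3$ | $q$ |
|---|---|---|---|---|---|---|---|---|
| $(2,4)$ | $(100,0)$ | $(-21,13)$ | $(0,-6)$ | | $(-37,-6)$ | $(9,1)$ | | $-1$ |
| $(3,9)$ | $(1000,0)$ | $(-80,100)$ | $(-24,-20)$ | $(8,0)$ | $(-285,-40)$ | $(26,8)$ | $(6.2,0)$ | $-12040$ |

The upper left $2\times2$ blocks of $\Gamma$ are, respectively,

$$\begin{bmatrix}200/3&20\\20&86/3\end{bmatrix},\qquad\begin{bmatrix}13796.875&-1013.75\\-1013.75&123.5\end{bmatrix}.$$

Both are positive definite. In the second case, each of the three Gram matrices annihilates $(1,5,25)^{\rm T}$, so the full matrix $\Gamma$ is positive semidefinite.

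By monotonicity in $d$, Steps 2 and 4 prove the first claim, and Steps 3 and 5 prove the second. □

One copy of $\psi$ in a finite graph already triggers Theorem 1. To get constants independent of $N$, however, the negative contribution must be spread evenly over the graph.

**Lemma 5.** Let $2\le d<d_m$. There are $\rho$ and $\Lambda$, depending only on $d$ and $m$, such that every $\rho$-tangle-free $d$-regular graph has vectors $\xi,\varphi$ satisfying (7) with $K=L$ and $\|L\|_\infty,\|\xi\|_\infty,\|\varphi\|_\infty\le\Lambda$.

**Proof.** Scale the function $\psi$ from Lemma 4 so that $\langle\psi,\tilde\psi\rangle=-3$, where $\tilde\psi=(dI-A_\infty)^m\psi$. Let $\rho_0$ be $m$ plus twice the largest word length in the support of $\psi$. Constants $C$ depend only on $d$, $m$ and $\psi$.

Extend $g_j\mapsto P_j$ to a representation $g\mapsto P_g$. Let $\tau\in\{\pm1\}^N$ have independent uniform entries, and set

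$$\xi=\sum_g\psi(g)P_g\tau,\qquad b_i=\xi_i(L^m\xi)_i.$$

Then $|\xi_i|,|b_i|\le C$, and $b_i$ depends only on the signs within distance $\rho_0$ of $i$. Moreover,

$$\mathbb Eb_i=\sum_{g,h}\tilde\psi(g)\psi(h)(P_{gh^{-1}})_{ii}.$$

This equals $-3$ unless a nontrivial reduced word of length at most $\rho_0$ fixes $i$. Call such a vertex *exceptional*. The ball of radius $\rho_0$ about it contains a cycle of length at most $\rho_0$.

For an integer $\nu$ to be chosen, put

$$\rho=m\nu+\rho_0,\qquad P=A/d,\qquad E=I-(I-P^\nu)^m.$$

The matrix $E$ is a combination of $P^\nu,\dots,P^{m\nu}$ whose coefficients have sum $1$ and absolute sum at most $7$. In a graph with at most one cycle, two vertices are joined by at most two non-backtracking walks of a given length. Directed walks do not backtrack, so $|E_{ij}|\le14d^{-\nu}$.

The exceptional vertices within distance $m\nu$ of $i$ all lie near the same short cycle, so there are at most $C$ of them. Consequently,

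$$\mathbb E(Eb)_i\le-3+Cd^{-\nu}\le-2$$

for large $\nu$.

Changing one sign $\tau_u$ changes $(Eb)_i$ by at most

$$c_u=C\sum_{j:\ \operatorname{dist}(j,u)\le\rho_0}|E_{ij}|.$$

We have $\max_uc_u\le Cd^{-\nu}$ and $\sum_uc_u\le C$. The bounded differences inequality [18] gives

$$\Pr\{(Eb)_i>-1\}\le\exp\Big(-2\Big/\sum_uc_u^2\Big)\le\exp(-d^\nu/C).$$

Each of these events shares variables with fewer than $(2d+1)^{2\rho}$ others. Fix $\nu$ so large that also $(2d+1)^{2\rho}\exp(1-d^\nu/C)\le1$. The Lovász local lemma [19] then provides signs with $(Eb)_i\le-1$ for every $i$.

Finally, let

$$\varphi=-d^{-m}(I+P+\cdots+P^{\nu-1})^mb.$$

Then $\|\varphi\|_\infty\le C\nu^m$ and $b+L^m\varphi=Eb$, which gives (7). □

**Theorem 2.** Fix $d\ge2$, and fix $k,\ell$ satisfying Assumption 3.

1) Let $d\ge d_m$. For each $s\in(0,\ell]$ there is $c>0$ such that, w.h.p., algorithm $(m)$ succeeds for $(s,\ell)$ on the random $d$-regular graph for all $0<\varepsilon\le cN$.

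2) Let $d<d_m$. There are $s\in(0,\ell]$, $c>0$ and $\rho$, independent of $N$, such that algorithm $(m)$ fails for $(s,\ell)$ on every strongly connected $\rho$-tangle-free $d$-regular graph for all $0<\varepsilon\le cN$. The random $d$-regular graph is such a graph w.h.p.

In particular, the algorithm of [4], which has $m=3$ and $\varepsilon=1$, succeeds w.h.p. for each fixed $s\in(0,\ell]$ if and only if $d\ge10$.

**Proof.** The expected number of nonempty proper sets invariant under all $d$ permutations is $\sum_{j=1}^{N-1}\binom Nj^{1-d}=O(1/N)$. Hence the graph is strongly connected w.h.p., and then $M=\varepsilon L/N$.

For 1), let $X$ be the symmetric part of $(I-A/d)^m$. By Lemma 4, the corresponding operator on the tree has spectrum in $[\gamma_0,8]$. Applying Lemma 3 to $8I-X$ gives, w.h.p.,

$$\xi^{\rm T}L^m\xi\ge\tfrac12\gamma_0d^m\|J\xi\|^2\quad\text{for all }\xi.$$

Since $\|L\|\le2d$, inequality (4) holds with $\gamma=\gamma_02^{-m-1}$, and $\mu\le2d\varepsilon/N$. Lemma 1 applies with $c=\mu_0/(2d)$.

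For 2), combine Lemma 5 with Lemma 2, taking $K=L$ and $\delta=\varepsilon/N$. A graph that is not $\rho$-tangle-free contains a connected subgraph of bounded size with more edges than vertices. In the random graph, the expected number of copies of a fixed graph with $a$ vertices and $b$ edges is $O(N^{a-b})$. The random graph is therefore $\rho$-tangle-free w.h.p. □

**Remark 2.** An eigenvalue test of the kind used in [5] misses these thresholds. If all Hessians equal $hI$, with $s\le h\le\ell$, an eigenvalue $\lambda$ of $M$ contributes the characteristic polynomial

$$(\sigma^2+k\sigma+\lambda)(\sigma^2+\sigma+\lambda^2)+h\sigma$$

to (3). For small $\lambda$, three roots are stable and the fourth is $-\lambda^3(1+O(\lambda))/h$. By [20, Theorem 1.1], the nontrivial eigenvalues of $A$ have modulus at most $\sqrt d+o(1)$ w.h.p. For $d\ge5$, every nonzero $\lambda$ thus satisfies $|\arg\lambda|\le\arcsin(d^{-1/2})+o(1)<\pi/6$.

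For $5\le d\le9$ and $\varepsilon=1$, the algorithm therefore passes this test w.h.p., yet it diverges for suitable unequal Hessians.

We next turn to unbalanced graphs.

**Theorem 3.** Let Assumptions 2 and 3 hold with $k,s,\ell$ fixed, and let $\varepsilon=1$. Include each edge $i\to j$, $i\ne j$, independently with probability $p$ and unit weight. If $p\to0$ and $Np/\log N\to\infty$, then algorithm $(m)$ succeeds w.h.p.

**Proof.** The Chernoff and matrix Bernstein inequalities [21] show that, w.h.p., all degrees are $(1+o(1))Np$ and $\|A-p\mathbf 1\mathbf 1^{\rm T}\|=o(Np)$. In this regime, the graph is w.h.p. strongly connected, and the stationary probabilities of its simple random walk are uniformly $(1+o(1))/N$ [22].

These probabilities are proportional to $\pi_i(A\mathbf 1)_i$, so $\|ND-I\|=o(1)$. Hence $\|M-pJ\|=o(p)$. Since $M=JMJ$, inequality (4) holds with $\gamma=1/2$, while $\mu\to0$. Lemma 1 completes the proof. □

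## 5 Examples

The following two examples apply Theorem 1 by exact calculation.

**Example 1.** For the unbalanced four-agent graph simulated in [4], we have $\pi=(4,2,3,3)^{\rm T}/12$. The matrix $K=12DL$ and its square are

$$K=\begin{bmatrix}8&-4&-4&0\\-2&4&-2&0\\-3&0&6&-3\\-3&0&0&3\end{bmatrix},\qquad K^2=\begin{bmatrix}84&-48&-48&12\\-18&24&-12&6\\-33&12&48&-27\\-33&12&12&9\end{bmatrix}.$$

The eigenvalues of $K$ are $0$, $6$ and $(15\pm\sqrt{33})/2$, all real. The symmetric part of $K^2$, with its first row and column deleted, is positive definite. Thus (2) succeeds under sufficiently weak coupling.

However, $(K^3)_{44}=-9$, so (3) fails for some cost class under all sufficiently weak couplings. This does not conflict with the simulation in [4], which uses $\varepsilon=1$ and one set of scalar costs.

**Example 2.** A large degree does not by itself ensure success. In the de Bruijn graph, the agents are the words $i_1i_2i_3$ over $d\ge2$ letters, and $i_1i_2i_3$ listens to all words $i_2i_3j$. Since $A^3=\mathbf 1\mathbf 1^{\rm T}$, the only eigenvalues of $L$ are $0$ and $d$.

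Take a function $\chi$ on the letters with mean zero and mean square one, and let $e_j(i_1i_2i_3)=\chi(i_j)/\sqrt N$. These three vectors are orthonormal, and $A/d$ maps $e_1\mapsto e_2\mapsto e_3\mapsto0$. For $\xi=2e_1+3e_2+2e_3$,

$$\xi^{\rm T}(L/d)^2\xi=-3,\qquad\xi^{\rm T}(L/d)^3\xi=-7.$$

For every $d\ge2$, both algorithms therefore fail on this graph for some cost class under sufficiently weak coupling.

## 6 Conclusion and future work

Under weak coupling, the heavy-ball algorithm with PI gradient tracking is governed by the quadratic form of the cube of the balanced Laplacian, and the first-order PI algorithm by that of its square. On large random regular directed graphs with a fixed admissible gain, convergence for every fixed class of smooth strongly convex costs holds exactly from degree ten for the former and from degree five for the latter.

Several cases are not decided here. The divergent examples use two variables and a condition number that is bounded but not optimized, so the thresholds may be lower for scalar costs or for a prescribed condition number. The semidefinite borderline of Theorem 1, strong coupling, and unbalanced random graphs of bounded degree also remain open.
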